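# Online Inverse Integer Linear Optimization via Exchange Flows: Logarithmic Regret and Near-Linear Total Error on M♮-Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in online inverse linear optimization repeatedly guesses the weight that an agent maximizes, and then sees the agent's choice. On an M-convex action set, such as the bases of a matroid on $d$ elements, a wrong proposal splits into exchanges of two elements. The known guarantees nevertheless grow with the size of the whole error. We ask what it costs that many exchanges can go wrong in the same round. We propose the **coherence-regularized leader** (CRL), a deterministic polynomial-time method that records mistakes as flows of exchanges and regularizes with a matrix entropy. For matroids of any rank and any number of rounds, its regret is $O(\log d)$ on the probability simplex and $O(\sqrt{d\log d})$ on the unit ball. A variant misplaces only $O(d\log^2 d)$ elements in total. All three orders are optimal, even among randomized learners. The results extend to M♮-convex sets and fail for intersections of two matroids.

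## 1. Introduction

Inverse optimization infers the objective of a decision maker from its decisions. In the online form (Bärmann et al., 2018), the learner proposes an action in each of $T$ rounds and then observes the agent's action. Its regret $R_T^{\rm est}$ is the total objective value that its proposals lose. The optimal regret for arbitrary action sets in $\mathbb R^d$ is now known. It is of order $L\sqrt d$ when the weight lies in the unit ball and the action sets have Euclidean diameter at most $L$ (Sakaue, 2026; Gupta et al., 2026; Zhou, 2026).

Kitaoka (2026) studies integer action sets through their coordinate ranges $M=(M_1,\dots,M_d)$ and their test sets. For M-convex and M♮-convex sets, a decomposition into single exchanges gives a polynomial margin. This leads to regret $O(Ld\log(2dL))$ on both the simplex and the ball. The decomposition appears only in the analysis, however. The algorithm treats the error of a round as one vector, whose length $L$ can be as large as $\|M\|_2$. The general bound $O(L\sqrt d)$ has the same factor and is already smaller.

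This suggests a question. *If the learner works with the individual exchanges, must it still pay for how many of them occur at once?* We show that it pays at most a logarithmic factor, and we determine the optimal rates.

- **Regret comparable to that of one round.** A single round can cost up to $\sum_iM_i|\theta_i^*|$, where $\theta^*$ is the agent's weight. Our regret over all rounds is $O(\log d)$ times this quantity. A refinement in terms of the sorted entries of $\theta^*$ gives the optimal rate on the simplex and on every convex weight space invariant under signed permutations (Theorem 5.1, Corollary 7.1).
- **Near-linear total error.** A single proposal can be at $\ell_1$ distance $\|M\|_1$ from the agent's action. A second learner keeps the sum of these distances over all rounds at $O(\|M\|_1\log^2d)$ (Theorem 5.2).
- **Matching lower bounds.** The logarithmic factors are necessary, and the regret bound cannot be improved even if the absolute values of the weights are known up to order (Theorem 6.1). For intersections of two matroids, all three rates in Table 1 are polynomially worse (Proposition 6.2).

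**Table 1.** Guarantees when the action sets are bases of matroids on $d$ elements. Earlier regret bounds are specialized with $L\le\sqrt d$. The second row multiplies the $O(d\log d)$ mistakes of that method by the largest cost of a round.

| Method | $R_T^{\rm est}$, simplex | $R_T^{\rm est}$, ball | Total $\ell_1$ error |
|---|---|---|---|
| Kitaoka (2026) | $O(d^{3/2}\log d)$ | $O(d^{3/2}\log d)$ | — |
| Oki and Sakaue (2026) | $O(d\log d)$ | $O(d^{3/2}\log d)$ | $O(d^2\log d)$ |
| Sakaue; Gupta et al.; Zhou (2026) | $O(d)$ | $O(d)$ | — |
| **CRL** | $O(\log d)$ | $O(\sqrt{d\log d})$ | $O(d\log^2d)$ |
| **Lower bound** | $\Omega(\log d)$ | $\Omega(\sqrt{d\log d})$ | $\Omega(d\log^2d)$ |

**Organization.** After the related work (§2) and the model (§3), §4 constructs CRL. Upper bounds are stated in §5, lower bounds in §6, and the resulting minimax rates in §7. The appendices contain the proofs.

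## 2. Related work

**Regret independent of the horizon.** Bounds logarithmic in $T$ (Gollapudi et al., 2021; Sakaue et al., 2025) were followed by $O(Ld)$ (Dewasurendra, 2026; Cai et al., 2026) and then by $O(L\sqrt d)$. We borrow two ideas from this line. Geometrically weighted scales come from Dewasurendra and from Sakaue (2026), who keeps a density matrix on polynomial features at each scale. Our penalty (3) uses curvature only in a bounded region, a role played by revocation in Gupta et al. (2026). By Proposition 6.2, no guarantee valid for all 0/1 action sets can yield our rates.

**Discrete convexity.** Oki and Sakaue (2026) read comparisons between weights from the exchanges feasible at the agent's action, and so do we. Their $\Omega(d)$ lower bound normalizes the regret of each round rather than the weight, so it is compatible with Table 1. From Kitaoka (2026) we take small-gradient skipping and the use of a witness with equally spaced entries to remove $T$. For matroids, an exchange lemma of the type of Lemma 4.1 appears in Buchbinder et al. (2019). Alon et al. (2026) study learning an order from one wrong pair per round; here a round may contain a whole matching of such pairs.

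**Entropy arguments.** Entropy limits the number of useful matchings in the cut-matching game (Khandekar et al., 2007) and in two-query locally decodable codes (Kerenidis and de Wolf, 2004). These results, and the localization of electrical flows (Schild et al., 2018), suggested our approach. Our matrix regularizer is the relative entropy of coherence (Baumgratz et al., 2014). Our regret lower bound uses the matchings that decode the Hadamard code.

## 3. Problem setting

We follow the notation of Kitaoka (2026). Each state $s$ has a feasible set $X(s)\subset\mathbb Z^d$, where $d\ge2$. In round $t$ the learner predicts a weight $\hat\theta^t$. A state $s^t$, which may depend on this prediction, then arrives. The learner's proposal and the agent's action are
$$
\hat x^t\in\arg\max_{x\in X(s^t)}\langle\hat\theta^t,x\rangle,\qquad
x^t\in\arg\max_{x\in X(s^t)}\langle\theta^*,x\rangle ,
$$
and the learner observes $(s^t,x^t)$. Ties in the proposal may be broken arbitrarily. We write $\Delta^{d-1}$ for the probability simplex, $B^d$ for the Euclidean unit ball, and $\mathbf e_i$ for the unit vectors. Logarithms without a base are natural, and $0\log0=0$.

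**Performance criteria.** Let $K$ count the *mistakes*, the rounds with $\hat x^t\ne x^t$. We study the regret and the *total error*,
$$
R_T^{\rm est}=\sum_{t=1}^T\langle\theta^*,x^t-\hat x^t\rangle,\qquad
E_T=\sum_{t=1}^T\|x^t-\hat x^t\|_1 .
$$
Integrality gives $K\le E_T$.

A set $X$ of integer vectors is *M-convex* if it satisfies the following exchange axiom. For $x,x'\in X$ and $i$ with $x_i>x'_i$, there is $j$ with $x_j<x'_j$ such that $x-\mathbf e_i+\mathbf e_j\in X$ and $x'+\mathbf e_i-\mathbf e_j\in X$. A set is *M♮-convex* if it becomes M-convex when the coordinate $x_0=-\sum_ix_i$ is appended (Murota, 2003). Examples are M-convex sets and the independent sets of a matroid.

**Assumption 3.1.**

1. Every $X(s)$ is nonempty, finite and M♮-convex.
2. The learner knows positive integers $M_i$ with $|x_i-x_i'|\le M_i$ for all $s$ and all $x,x'\in X(s)$.
3. The weight $\theta^*$ has a unique maximizer on every $X(s)$.
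4. After round $t$, the learner can test membership in $X(s^t)$.

## 4. Proposed method: the coherence-regularized leader (CRL)

### 4.1 Exchange flows

To handle signs, we give each coordinate two nodes. Put
$$
V=\{\pm1,\dots,\pm d\},\qquad n=2d,\qquad m_{\pm i}=M_i,\qquad m(U)=\sum_{a\in U}m_a .
$$
Weights are extended to $V$ by $\theta_{-i}=-\theta_i$. An *arc* is an ordered pair $e=(a,b)$ of distinct nodes. A *flow* assigns a number $f_e\ge0$ to each arc. It is *admissible* if $\sum_{e\ni a}f_e\le m_a$ for every node $a$.

**Lemma 4.1 (Exchange flow).** Under Assumption 3.1, consider a round with prediction $\hat\theta$, proposal $\hat x$ and agent's action $x$. With $O(d^2)$ membership tests and one transportation problem, the learner can find an admissible flow $f$ such that:

- (a) $\sum_ef_e=\|x-\hat x\|_1$, and for every $u\in\mathbb R^V$,
$$
\sum_{e=(a,b)}f_e(u_a-u_b)=\sum_{i=1}^d(u_i-u_{-i})(x_i-\hat x_i);\tag{1}
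$$
- (b) if $f_{(a,b)}>0$, then $\theta_a^*>\theta_b^*$ and $\hat\theta_a\le\hat\theta_b$.

### 4.2 Penalties and coherence

Fix a width $\sigma\in(0,\frac12]$ and a depth $N\ge1$, and set $\sigma_l=4^{-l}\sigma$. A *point* $Z=(u,G^0,\dots,G^{N-1})$ consists of a vector $u\in\mathbb R_{\ge0}^V$ and real positive semidefinite matrices $G^l$, each with diagonal $u$. For an arc $e=(a,b)$ and $0\le l<N$, define
$$
z_e=u_a-u_b,\qquad y_e=u_a+u_b,\qquad q_e^l=y_e-2G_{ab}^l\in[0,2y_e],
$$
$$
H_e^l=\max_{|\lambda|\le2}\Big(\frac{2\lambda z_e}{\sigma_l}-\lambda^2y_e\Big),\tag{2}
$$
$$
\Gamma_e^l=4H_e^l+\max\big(q_e^l,\,2H_e^l\big).\tag{3}
$$
The function $H_e^l$ is a Huber penalty on $z_e$: quadratic near zero and linear further out. Both $H_e^l$ and $\Gamma_e^l$ are nonnegative and convex in $Z$.

We regularize with the two entropies
$$
\psi(u)=\sum_am_au_a\log u_a,\qquad
\mathcal C(G)=\operatorname{tr}(\rho\log\rho)-\sum_a\rho_{aa}\log\rho_{aa},
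$$
where $\rho_{ab}=\sqrt{m_am_b}\,G_{ab}$. The *coherence* $\mathcal C(G)$ is the quantum relative entropy of $\rho$ with respect to its diagonal part. It is convex, because relative entropy is jointly convex (Lindblad, 1974).

One can read $G^l$ as a soft clustering of the nodes at resolution $\sigma_l$. Merging all nodes costs at most $\log n$ in coherence per unit of mass. A new arc between different clusters is paid for by its penalty. The ends of an arc inside a cluster are expensive to move against each other, since the cluster could be split along that movement and coherence saved. Both payments are charged to the arc or to its two ends, so the number of arcs in a round does not matter.

### 4.3 The algorithm

**Definition 4.2 (Block).** A *block* consists of $\sigma$, $N$, and the following data:

- a compact convex set $\mathcal U\subset\mathbb R^V_{\ge0}$, to which $u$ is restricted;
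- a regularizer $\Psi(Z)=\mu\psi(u)+\sum_l\alpha_l\,\mathcal C(G^l)+(\text{a linear function of }u)$, with $\mu,\alpha_l>0$;
- for each arc, a reward $r_e(Z)$. This is a minimum of finitely many functions, each an affine function of $u$ minus a nonnegative combination of the $\Gamma_e^l$.

Given a flow $\bar f$, the objective of the block is the concave function $F(Z)=\sum_e\bar f_e\,r_e(Z)-\Psi(Z)$.

**Algorithm 1 (CRL).** The input is a list of blocks $j=1,\dots,J$.

1. Set $\bar f=0$ and $k=1$.
2. In each block $j$, find a point whose objective value is within $2^{-j-1}k^{-2}$ of the maximum, and let $u^j$ be its vector. Set $v_i=\sum_j(u_i^j-u_{-i}^j)$.
3. Predict $\hat\theta^t=v$ until a mistake occurs.
4. Add the exchange flow of that round to $\bar f$, increase $k$ by one, and return to step 2.

We use two instances.

**CRL-R (for the regret).** Let $J$ be the least integer with $4^{J-1}\ge\log n$. Put $\varepsilon=1/(32n^2m(V))$ and $N=\lceil\log_8(1/\varepsilon)\rceil$, and write $p_a=m_au_a$. Block $j$ has $\mathcal U=\{u\ge0:\sum_ap_a\le1\}$ and
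$$
\sigma=2^{j-1-J},\qquad \mu=2^{13}/\sigma,\qquad \alpha_l=2^{17-l}\sigma,\qquad \beta_l=2^{-9}8^{-l}\sigma,
$$
$$
\Psi=\mu\sum_ap_a\big(\log(2^j\mu np_a)-1\big)+\sum_l\alpha_l\,\mathcal C(G^l),
$$
$$
r_e=z_e-\tfrac14|z_e|-\varepsilon y_e-2\sum_l\beta_l\Gamma_e^l .
$$

**CRL-E (for the total error).** There is one block. It has $\sigma=\frac12$, $N=\lceil\log_4d\rceil$, $\mathcal U=\{u\in[1,3]^V:u_i+u_{-i}=4\text{ for all }i\}$, and
$$
\Psi=2^{31}\Big(\psi(u)+\sum_l\mathcal C(G^l)\Big),\qquad
r_e=\min\Big\{2dz_e-1,\ \min_l\Big(1+\frac{48z_e}{\sigma_l}-2\Gamma_e^l\Big)\Big\}.
$$

**Remark 4.3 (Predicting inside a weight space).** The only property of the prediction used in the analysis is that $v_a\le v_b$ on every arc carrying flow in that round. If the weight space contains a neighborhood of the origin, we may therefore predict $cv$ for a small $c>0$.

If $\theta^*\in\Delta^{d-1}$, we may predict $\frac1d\mathbf 1+c(v-\bar v\mathbf 1)$, where $\bar v$ is the mean of $v$ and $c>0$ keeps all entries positive. Lemma 4.1(b) then excludes the arcs $(i,-i)$ and $(-i,i)$. Every other arc constructed in Appendix A joins nodes of the same sign, so the property again holds.

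## 5. Main results: regret and total error without dependence on $L$

Let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(d)}$ be the absolute values of the entries of $\theta$. We use the sorted $\ell_1$ norm (cf. Bogdan et al., 2015)
$$
\|\theta\|_{\rm sort}=\sum_{i=1}^d|\theta|_{(i)}\sqrt{1+\log(2d/i)} .
$$

**Theorem 5.1 (Regret).** Under Assumption 3.1, CRL-R satisfies the following for every $\theta^*$, every sequence of states and every $T$.

- (i) $R_T^{\rm est}\le2^{22}\log(2d)\sum_iM_i|\theta_i^*|$.
- (ii) $R_T^{\rm est}\le2^{21}\|M\|_\infty\sqrt{\log(2d)}\;\|\theta^*\|_{\rm sort}$.
- (iii) $E_T=O(\|M\|_1d\log d)$.

**Theorem 5.2 (Total error).** Under Assumption 3.1, for every $\theta^*$, every sequence of states and every $T$, CRL-E satisfies
$$
E_T\le1+2^{33}\|M\|_1\big(2+\lceil\log_4d\rceil\log(2d)\big).
$$

The proofs are in Appendices C and D. Neither instance needs $T$ or any information about $\theta^*$. We have not optimized the constants.

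**Computational cost.** A correct round costs only the linear optimization that produces the proposal. After a mistake, step 2 solves $J$ concave programs in $O(Nd^2)$ variables, namely the free entries of $u$ and the off-diagonal matrix entries. Each feasible set is a convex body with an explicit interior point and with inner and outer radii of polynomial bit size. Each objective can be evaluated to any accuracy from eigenvalues. The ellipsoid method (Grötschel et al., 1988) therefore applies. Since $k$ and $\bar f$ are bounded through $E_T$, an update takes time polynomial in $d$ and $\log\|M\|_\infty$.

## 6. Lower bounds

In this section the learner may be randomized, and it may choose any feasible proposal after seeing the state. Let $M_0$ be a positive integer and let $\nu=\lfloor\log_2d\rfloor$.

**Theorem 6.1.** For every learner, each of the following holds for some weight $\theta^*$ and some fixed sequence of M-convex subsets of $\{0,\dots,M_0\}^d$ satisfying Assumption 3.1.

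- (i) Let $T\ge\nu$, and let $\theta$ be any given vector whose entries have distinct nonzero absolute values. Then $\theta^*$ is a signed permutation of $\theta$, and $\mathbb E R_T^{\rm est}\ge\frac1{36}M_0\sqrt\nu\,\|\theta\|_{\rm sort}$.
- (ii) Let $T\ge\nu$. Then $\theta^*\in\Delta^{d-1}$ and $\mathbb E R_T^{\rm est}\ge\frac14M_0\nu$.
- (iii) Let $d\ge8$ and $T\ge\nu^2$. Then $\theta^*\in\Delta^{d-1}$ and $\mathbb E E_T\ge\frac1{16}M_0d\lfloor\log_4(d/2)\rfloor^2$.

For $M_0=1$, the sets used are bases of partition matroids. The next statement shows that the upper bounds depend on discrete convexity.

**Proposition 6.2 (Two matroids).** Let $T\ge d\ge4$, and allow $X(s)$ to be the set of common bases of two partition matroids. Then every learner has worst-case expected regret $\Omega(\sqrt d)$ on $\Delta^{d-1}$ and $\Omega(d)$ on $B^d$. Its worst-case expected total error is $\Omega(d^2)$.

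## 7. Minimax rates by weight space

**Corollary 7.1.** Let $d\ge8$ and $T\ge\nu^2$. Over instances satisfying Assumption 3.1 with $\|M\|_\infty\le M_0$ and $\theta^*\in\Theta$, the minimax regret has the following order, up to absolute constants.

| Weight space $\Theta$ | Minimax regret |
|---|---|
| $\Delta^{d-1}$ | $M_0\log d$ |
| $B^d$ | $M_0\sqrt{d\log d}$ |
| $[-1,1]^d$ | $M_0d\sqrt{\log d}$ |
| Any convex body invariant under signed permutations | $M_0\sqrt{\log d}\,\max_{\theta\in\Theta}\Vert\theta\Vert_{\rm sort}$ |

In each case the minimax total error is of order $M_0d\log^2d$.

*Proof.* The first row combines Theorems 5.1(i) and 6.1(ii). The last combines Theorems 5.1(ii) and 6.1(i), since vectors with distinct nonzero absolute values are dense in $\Theta$. The middle rows are special cases of the last, by the Cauchy–Schwarz inequality and $\sum_i(1+\log(2d/i))\le3d$. For the total error, use Theorems 5.2 and 6.1(iii) and rescale $\theta^*$. ∎

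These rates answer the question of §1. If every mistake is a single exchange, earlier results give regret $O(\sqrt d)$ on the ball and total error $O(d\log d)$. For matroids, allowing any number of simultaneous exchanges multiplies these orders by exactly $\sqrt{\log d}$ and $\log d$.

## 8. Conclusion

On M♮-convex sets, the regret and the $\ell_1$ error over all rounds exceed the trivial bounds for one round by only $O(\log d)$ and $O(\log^2d)$, and both factors are necessary. Test sets thus improve the attainable regret as well as the margin. Two directions remain open.

- **Cheaper updates.** CRL solves matrix programs and tests membership. We do not know whether the same rates are attainable with $O(d^2)$ work per mistake, or from the vectors $x^t-\hat x^t$ alone.
- **Longer exchanges.** Proposition 6.2 uses exchanges of $\Omega(d)$ elements. We do not know the optimal regret for test vectors with three or four nonzero entries.

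## Appendix A. Construction of the exchange flow (proof of Lemma 4.1)

Append the coordinate $0$, with $\theta_0^*=\hat\theta_0=0$, so that the feasible set $X$ is M-convex. Call a pair $(i,j)$ *good* if
$$
x_i>\hat x_i,\qquad x_j<\hat x_j,\qquad x-\mathbf e_i+\mathbf e_j\in X,\qquad \hat\theta_i\le\hat\theta_j .
$$
Since $x$ is the unique optimum, every good pair has $\theta_i^*>\theta_j^*$.

**Step 1 (decomposition into good pairs).** We move a point $w\in X$ from $\hat x$ to $x$, monotonically in every coordinate, and maintain the following invariant:

(∗) If $w_i<x_i$, $w_j>x_j$ and $w+\mathbf e_i-\mathbf e_j\in X$, then $\hat\theta_i\le\hat\theta_j$.

It holds at $\hat x$ by optimality. If $w\ne x$, choose $j$ with the smallest $\hat\theta_j$ among the indices with $w_j>x_j$. The exchange axiom gives $i$ with $w_i<x_i$ such that $w'=w+\mathbf e_i-\mathbf e_j\in X$ and $x-\mathbf e_i+\mathbf e_j\in X$. By (∗), the pair $(i,j)$ is good.

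To check (∗) at $w'$, suppose $w''=w'+\mathbf e_{i'}-\mathbf e_{j'}\in X$ with $w'_{i'}<x_{i'}$ and $w'_{j'}>x_{j'}$. The sets $\{i,i'\}$ and $\{j,j'\}$ are disjoint. The axiom for $w''$, $w$ and $i'$ therefore gives $j''\in\{j,j'\}$ with $w+\mathbf e_{i'}-\mathbf e_{j''}\in X$. By (∗) at $w$ and the choice of $j$, we get $\hat\theta_{i'}\le\hat\theta_{j''}\le\hat\theta_{j'}$.

Hence $x-\hat x$ is a sum of vectors $\mathbf e_i-\mathbf e_j$ over good pairs, with multiplicities. The learner lists the good pairs by membership tests and finds such multiplicities by solving a transportation problem.

**Step 2 (transfer to $V$).** Replace each copy of a good pair by flow as follows:

- $(i,j)$ with $i,j\ne0$ gives one unit on $(i,j)$ and one on $(-j,-i)$;
- $(i,0)$ gives one unit on $(i,-i)$;
- $(0,j)$ gives one unit on $(-j,j)$.

Identity (1) and property (b) hold pair by pair. Each of the nodes $\pm i$ meets exactly $|x_i-\hat x_i|\le M_i$ units. The flow is therefore admissible, and its total is $\|x-\hat x\|_1$. ∎

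## Appendix B. Auxiliary results: a midpoint with smaller coherence

For $u\ge0$, let $Z(u)$ be the point with $G^l_{ab}=\sqrt{u_au_b}$ for all $l$.

**Lemma B.1.** At $Z(u)$ we have $\Gamma_e^l\le24|z_e|/\sigma_l$. At every point, $0\le\mathcal C(G^l)\le(\sum_am_au_a)\log n$.

*Proof.* Formula (2) gives $H_e^l\le4|z_e|/\sigma_l$, and at $Z(u)$ we have $q_e^l=(\sqrt{u_a}-\sqrt{u_b})^2\le|z_e|$. Substituting in (3) proves the first claim.

The function $\mathcal C$ is positively homogeneous, so for the second claim assume $\operatorname{tr}\rho=1$. Then $\mathcal C$ is a relative entropy of density matrices and is nonnegative. Moreover $\operatorname{tr}(\rho\log\rho)\le0$ and $-\sum_a\rho_{aa}\log\rho_{aa}\le\log n$. ∎

**Lemma B.2 (Dephasing).** Let $G\succeq0$ have diagonal $u$, let $\phi\in\mathbb R^V$, and put $G'_{ab}=G_{ab}\cos(\phi_a-\phi_b)$. Then $G'\succeq0$, and there are numbers $W_a\ge0$ with
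$$
\sum_am_aW_a\le\mathcal C(G)-\mathcal C(G'),\qquad
G_{ab}^2\sin^2(\phi_a-\phi_b)\le(u_a+u_b)(W_a+W_b)\quad\text{for all }a,b.
$$

*Proof.* Let $\rho$ and $\rho'$ correspond to $G$ and $G'$. Put $B=\rho^{1/2}$ and define
$$
m_aW_a=\sum_cB_{ac}^2\sin^2(\phi_a-\phi_c).
$$
Let $P$ be the diagonal unitary matrix with entries $\exp(\mathrm i\phi_a)$, and put $\rho_\pm=P^{\pm1}\rho P^{\mp1}$. Then $\rho'=\frac12(\rho_++\rho_-)\succeq0$.

Write $D(A\|A')=\operatorname{tr}A(\log A-\log A')$ for positive semidefinite matrices of equal trace. Sum the scalar inequality $x\log(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$ over pairs of eigenvalues, weighted by the squared overlaps of the eigenvectors. This gives $D(A\|A')\ge\|A^{1/2}-A'^{1/2}\|_F^2$.

The matrices $\rho_\pm$ have the spectrum of $\rho$, and $\rho'$ has the diagonal of $\rho$. Hence
$$
\mathcal C(G)-\mathcal C(G')=\tfrac12\sum_\pm D(\rho_\pm\|\rho')
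\ge\tfrac12\sum_\pm\|\rho_\pm^{1/2}-\rho'^{1/2}\|_F^2
\ge\tfrac14\|\rho_+^{1/2}-\rho_-^{1/2}\|_F^2 .
$$
Since $\rho_\pm^{1/2}=P^{\pm1}BP^{\mp1}$, the last expression equals $\sum_am_aW_a$.

For the second inequality, use $\rho_{ab}=\sum_cB_{ac}B_{bc}$ and
$$
|\sin(\phi_a-\phi_b)|\le|\sin(\phi_a-\phi_c)|+|\sin(\phi_b-\phi_c)| .
$$
Apply the Cauchy–Schwarz inequality with $\sum_cB_{ac}^2=m_au_a$, and divide by $\sqrt{m_am_b}$. This yields
$$
|G_{ab}\sin(\phi_a-\phi_b)|\le\sqrt{W_au_b}+\sqrt{W_bu_a}\le\sqrt{(u_a+u_b)(W_a+W_b)}.\qquad∎
$$

Now fix two points $Z^-$ and $Z^+$; superscripts $\pm$ denote values at these points. Put $\bar u=\frac12(u^++u^-)$. Define $\delta_a\in[-1,1]$ by $u_a^\pm=\bar u_a(1\pm\delta_a)$, with $\delta_a=0$ if $\bar u_a=0$. For $e=(a,b)$, set
$$
\omega_e=|\delta_a-\delta_b|,\qquad Q_e=\bar u_a\delta_a^2+\bar u_b\delta_b^2 .
$$

**Lemma B.3 (Midpoint).** There are a point $\tilde Z=(\bar u,\tilde G^0,\dots,\tilde G^{N-1})$ and numbers $W_e^l\ge0$ such that the following hold for every $l$.

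- (a) For every arc, $2\Gamma_e^l(\tilde Z)\le\Gamma_e^l(Z^+)+\Gamma_e^l(Z^-)$.
- (b) For every admissible flow $f$,
$$
\psi(u^+)+\psi(u^-)-2\psi(\bar u)\ge\sum_ef_eQ_e,\qquad
\mathcal C(G^{l,+})+\mathcal C(G^{l,-})-2\mathcal C(\tilde G^l)\ge\sum_ef_eW_e^l .
$$
- (c) If $\omega_e\le\sigma_l$, then $\Gamma_e^l(Z^+)\ge y_e^+/2$ or $W_e^l\ge y_e^+\omega_e^2/(32\sigma_l^2)$.

*Proof.* Fix $l$ and omit it as a superscript. Apply Lemma B.2 to $G^+$ with $\phi=\delta/\sigma_l$. Set $\tilde G=\frac12((G^+)'+G^-)$ and $W_e=W_a+W_b$.

**(a)** Omit $e$ as well. A bar denotes the average of the values at $Z^\pm$, and a tilde denotes the value at $\tilde Z$. By convexity, $\tilde H\le\bar H$. Put $\tau=\phi_a-\phi_b$. Since $G_{ab}^+\le y^+/2\le\bar y$,
$$
\tilde q=\bar q+G_{ab}^+(1-\cos\tau)\le\bar q+\tfrac12\bar y\min(\tau^2,4).\tag{4}
$$

*Case 1: $\tilde q\le2\tilde H$.* Then $\tilde\Gamma=6\tilde H\le6\bar H\le\bar\Gamma$.

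*Case 2: $\tilde q>2\tilde H$.* Since $\tilde q\le2\bar y$, we have $\tilde H<\bar y$. Taking $\lambda=\pm1$ in (2) shows that $\kappa=\bar z/\bar y$ satisfies $|\kappa|<\sigma_l\le\frac12$. The maximum defining $\tilde H$ is therefore attained at $\lambda_0=\kappa/\sigma_l\in(-1,1)$.

For $|\eta|\le1$, use $\lambda_0\pm\eta$ in the definition of $H^\pm$ and average. Since $\bar u_a=\bar y(1+\kappa)/2$ and $\bar u_b=\bar y(1-\kappa)/2$, we obtain
$$
\bar H-\tilde H\ge\frac{2\eta}{\sigma_l}\big((1-\kappa)\bar u_a\delta_a-(1+\kappa)\bar u_b\delta_b\big)-\eta^2\bar y
=\bar y\big(\eta(1-\kappa^2)\tau-\eta^2\big).
$$
Choose $\eta=\frac12\operatorname{sgn}(\tau)\min(|\tau|,2)$. As $1-\kappa^2\ge\frac34$, the right side is at least $\frac18\bar y\min(\tau^2,4)$. Together with (4), this gives $\tilde\Gamma=4\tilde H+\tilde q\le4\bar H+\bar q\le\bar\Gamma$.

**(b)** The left side of the first inequality equals
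$$
\sum_am_a\bar u_a\big[(1+\delta_a)\log(1+\delta_a)+(1-\delta_a)\log(1-\delta_a)\big],
$$
which is at least $\sum_am_a\bar u_a\delta_a^2$. By convexity of $\mathcal C$, the left side of the second is at least $\mathcal C(G^+)-\mathcal C((G^+)')\ge\sum_am_aW_a$. Both claims now follow from $\sum_{e\ni a}f_e\le m_a$.

**(c)** If $\Gamma_e(Z^+)<y_e^+/2$, then $q_e^+<y_e^+/2$, so $G_{ab}^+>y_e^+/4$. Lemma B.2 gives $W_e\ge\frac1{16}y_e^+\sin^2(\omega_e/\sigma_l)$. Finally, $\sin^2x\ge x^2/2$ on $[0,1]$. ∎

For a given block, write $\mathcal G_e=\mu Q_e+\sum_l\alpha_lW_e^l$.

**Proposition B.4.** Let $F$ be the objective of a block, and let $Z^-$ be a feasible point with $F(Z^-)\ge\max F-\zeta$. For every feasible $Z^+$ and every admissible flow $f$,
$$
F(Z^+)+\sum_ef_e\,r_e(Z^+)\le\max F+\zeta+\sum_ef_e\big(r_e(Z^+)-\mathcal G_e\big).
$$

*Proof.* The point $\tilde Z$ is feasible. Lemma B.3(a) and the form of the rewards give $r_e(Z^+)+r_e(Z^-)\le2r_e(\tilde Z)$ for every arc. With Lemma B.3(b), it follows that
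$$
F(Z^+)+F(Z^-)\le2F(\tilde Z)-\sum_ef_e\mathcal G_e .
$$
Now use $F(\tilde Z)\le\max F$ and $F(Z^-)\ge\max F-\zeta$. ∎

When $f$ is the flow of a mistake, the left side of the proposition is the updated objective at $Z^+$. It thus remains to bound $r_e(Z^+)-\mathcal G_e$ for one arc at a time.

## Appendix C. Analysis of CRL-R (proof of Theorem 5.1)

**Step 1 (one arc).** We show that in every block
$$
r_e(Z^+)-\mathcal G_e\le z_e^- .\tag{5}
$$
Let $e=(a,b)$ and $w=\min(u_a^+,u_b^+)$, and let $c\in\{a,b\}$ have the larger value of $u^+$. From $\bar u_a\delta_a=u_a^+\delta_a-\bar u_a\delta_a^2$ and the same identity for $b$,
$$
z_e^+-z_e^-=2(\bar u_a\delta_a-\bar u_b\delta_b)\le2w\omega_e+2|z_e^+||\delta_c|+2Q_e .
$$
Since $2|\delta_c|\le\frac14+4\delta_c^2$ and $|z_e^+|\le2\bar u_c$,
$$
z_e^+-z_e^-\le2w\omega_e+\tfrac14|z_e^+|+10Q_e.\tag{6}
$$
We bound $2w\omega_e$ in three cases.

- If $\omega_e\le\beta_N$, then $2w\omega_e\le\varepsilon y_e^+$, because $\beta_N\le\varepsilon$.
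- If $\omega_e>\beta_0$, then $2w\omega_e\le4w(\delta_a^2+\delta_b^2)/\beta_0\le8Q_e/\beta_0$.
- If $\beta_{l+1}<\omega_e\le\beta_l$ with $0\le l<N$, then Lemma B.3(c) applies. Since $\alpha_l=32\sigma_l^2/\beta_{l+1}$, either of its alternatives gives $2w\omega_e\le y_e^+\omega_e\le2\beta_l\Gamma_e^l(Z^+)+\alpha_lW_e^l$.

Substituting into (6) and using $10+8/\beta_0\le\mu$ proves (5).

**Step 2 (the objectives stay bounded).** Let $\Phi_j$ be the maximum of the current objective of block $j$. Initially $\Phi_j\le2^{-j}$, because $p(\log(p/p_0)-1)\ge-p_0$ for $p_0=1/(2^j\mu n)$.

At the $k$-th mistake, apply Proposition B.4 and (5), with $Z^-$ the point computed by the algorithm. They show that $\Phi_j$ increases by at most
$$
2^{-j-1}k^{-2}+\sum_{e=(a,b)}f_e(u_a^j-u_b^j).
$$
By (1), the second terms sum over $j$ to $\langle v,x^t-\hat x^t\rangle=\frac12\sum_ef_e(v_a-v_b)\le0$. Hence $\sum_j\Phi_j\le2$ at all times. The zero point has objective value $0$, so every $\Phi_j$ is nonnegative. Consequently every $\Phi_j$ is at most $2$.

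**Step 3 (the flow leaving a level set).** Let $U=\{a:\theta_a^*\ge\tau\}$ be a nonempty level set. Let $\operatorname{cut}(U)$ be the flow from $U$ to $V\setminus U$ accumulated in $T$ rounds. By Lemma 4.1(b), no flow enters $U$. Put
$$
h=h(U)=\sum_{a\in U}\frac{m_a}{m(U)}\log\frac{nm_a}{m(U)}\in[0,\log n].
$$
Evaluate the final objective of block $j$ at $Z(u)$, where $u=\mathbf 1_U/(\mu m(U))\in\mathcal U$. Since $48\sum_l\beta_l/\sigma_l\le\frac14$, Lemma B.1 gives $r_e\ge\frac12z_e-\varepsilon y_e$ on every arc carrying flow. Since $\sum_l\alpha_l/\mu\le32\sigma^2$, it also gives
$$
\Psi(Z(u))\le h+j\log2-1+32\sigma^2\log n .
$$
The total flow is $E_T$. The inequality $\Phi_j\le2$ therefore implies
$$
\operatorname{cut}(U)\le4\varepsilon E_T+2\mu m(U)\big(1+h+j\log2+32\sigma^2\log n\big).
$$
Take the least $j\ge1$ with $h\le4^{j-1}$; it satisfies $j\le J$. Since $\sigma^2\log n\le4^{j-2}$, the bracket is at most $3\cdot4^j$. Moreover $\mu=2^{14+J-j}$, $2^J\le4\sqrt{\log n}$ and $2^j\le4\sqrt{1+h}$. Thus
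$$
\operatorname{cut}(U)\le4\varepsilon E_T+3\cdot2^{19}\,m(U)\sqrt{(1+h)\log n}.\tag{7}
$$

**Step 4 (proof of (iii)).** There are at most $n$ nonempty level sets. By the strict inequality in Lemma 4.1(b), every arc carrying flow leaves at least one of them. Summing (7) over these sets and using $4n\varepsilon\le\frac12$ gives
$$
E_T\le3\cdot2^{20}\,n\,m(V)(1+\log n),
$$
which is (iii). As $1+\log n\le n$, it follows that $4\varepsilon E_T\le2^{19}$. Since $m(U)\ge1$ and $\log n\ge1$, inequality (7) becomes
$$
\operatorname{cut}(U)\le2^{21}\,m(U)\sqrt{(1+h(U))\log n}.\tag{8}
$$

**Step 5 (proof of (i) and (ii)).** Write $U_\tau=\{a:\theta_a^*\ge\tau\}$. Identity (1) with $u_a=\max(\theta_a^*,0)$ gives
$$
R_T^{\rm est}=\int_0^\infty\operatorname{cut}(U_\tau)\,d\tau .
$$
Since $h\le\log n$ and $\int_0^\infty m(U_\tau)\,d\tau=\sum_iM_i|\theta_i^*|$, inequality (8) proves (i).

For (ii), put $x=m(U)/\|M\|_\infty$, so that $x\le|U|$ and $h(U)\le\log(n/x)$. The function $x\sqrt{1+\log(n/x)}$ increases on $(0,n]$. Therefore
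$$
m(U)\sqrt{1+h(U)}\le\|M\|_\infty|U|\sqrt{1+\log(n/|U|)}\le\|M\|_\infty\sum_{i\le|U|}\sqrt{1+\log(n/i)} .
$$
For $\tau>0$, we have $i\le|U_\tau|$ exactly when $|\theta^*|_{(i)}\ge\tau$. Integrating (8) now proves (ii). ∎

## Appendix D. Analysis of CRL-E (proof of Theorem 5.2)

**Step 1 (one arc).** We show that $z_e^-\le0$ implies $r_e(Z^+)\le\mathcal G_e$. For $e=(a,b)$,
$$
\delta_a-\delta_b=\frac{2(u_a^+u_b^--u_a^-u_b^+)}{(u_a^++u_a^-)(u_b^++u_b^-)} .
$$
Since $u_a^-\le u_b^-$, the numerator is at least $2u_b^-z_e^+$. All entries of $u^\pm$ lie in $[1,3]$, so $z_e^+\le18\omega_e$. Put $\beta'_l=2^{-10}\sigma_l$ and distinguish three cases.

- If $\omega_e\le\beta'_N$, then $\omega_e\le1/(36d)$, and $r_e(Z^+)\le2dz_e^+-1\le0$.
- If $\omega_e>\beta'_0=2^{-11}$, then $Q_e\ge\omega_e^2/2\ge2^{-23}$, so $\mathcal G_e\ge256$. On the other hand, $r_e(Z^+)\le1+96z_e^+\le193$.
- If $\beta'_{l+1}<\omega_e\le\beta'_l$ with $0\le l<N$, then $48z_e^+/\sigma_l\le864/1024$. Hence $r_e(Z^+)\le2-2\Gamma_e^l(Z^+)$. Since $y_e^+\ge2$ and $\omega_e/\sigma_l>2^{-12}$, Lemma B.3(c) gives $\Gamma_e^l(Z^+)\ge1$ or $W_e^l\ge2^{-28}$. In the first alternative $r_e(Z^+)\le0$. In the second, $r_e(Z^+)\le2\le\mathcal G_e$.

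**Step 2 (the objective stays bounded).** Initially $\max F\le0$, because $\Psi\ge0$. The point computed by the algorithm has $u_a=2+v_a/2$. By Lemma 4.1(b), every arc of the next flow therefore has $z_e^-\le0$. Step 1 and Proposition B.4 show that the $k$-th mistake increases $\max F$ by at most $1/(4k^2)$. Thus $\max F\le1$ at all times.

**Step 3 (the witness).** Define
$$
\bar\theta_i=\frac{\operatorname{sgn}(\theta_i^*)}{d}\,\#\{j:|\theta_j^*|\le|\theta_i^*|\},\qquad u_a=2+\bar\theta_a ,
$$
where $\operatorname{sgn}(0)=0$. Then $u\in\mathcal U$, and $\theta_a^*>\theta_b^*$ implies $u_a-u_b\ge1/d$. By Lemma B.1, every arc carrying flow has $r_e(Z(u))\ge1$. The same lemma, with $\sum_am_au_a=2m(V)$ and $3\log3\le4$, gives
$$
\Psi(Z(u))\le2^{31}m(V)(4+2N\log n).
$$
Step 2 yields $E_T-\Psi(Z(u))\le F(Z(u))\le1$. Substituting $m(V)=2\|M\|_1$ completes the proof. ∎

## Appendix E. Proofs of the lower bounds

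In each construction $\theta^*$ is random, and the states do not depend on the learner. Averaging then gives a fixed instance. Any additional rounds repeat the last state and contribute nonnegatively.

*Proof of Theorem 6.1.* To a matching on the coordinates, associate the set of $x\in\mathbb Z_{\ge0}^d$ with $x_a+x_b=M_0$ for each matched pair and $x_c=0$ for each unmatched coordinate. This set is M-convex. If matched coordinates have different weights, the agent's unique optimum gives all $M_0$ units of each pair to its heavier end.

**Step 1 (matchings of a cube).** Index $2^\nu$ of the coordinates by $a\in\{\pm1\}^\nu$, and put $S(a)=\sum_ta_t$. Let $\varphi$ be a function on this cube that is strictly increasing in each variable. Draw uniform signs $\xi_1,\dots,\xi_\nu$ and set $\theta_a^*=\varphi(\xi_1a_1,\dots,\xi_\nu a_\nu)$. In round $t\le\nu$, match the points that differ only in position $t$.

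The agent selects the ends with $a_t=\xi_t$, so round $t$ reveals only $\xi_t$. Condition on the other signs and on the learner's randomness. The proposal in round $t$ is then fixed, while flipping $\xi_t$ swaps the weights within every pair. A pair $\{a,b\}$ therefore costs $\frac12M_0|\theta_a^*-\theta_b^*|$ in expectation. Summing over pairs and rounds gives
$$
\mathbb E R_\nu^{\rm est}=\frac{M_0}2\sum_a\varphi(a)S(a).\tag{9}
$$

**Step 2 (proof of (ii)).** Take $\varphi(a)=2^{-\nu}\prod_t(1+a_t/2)$, and give the unused coordinates weight zero. Then $\theta^*\in\Delta^{d-1}$, and the sum in (9) is $\nu/2$.

**Step 3 (proof of (i)).** List the cube as $a^1,a^2,\dots$ in nonincreasing order of $|S|$. Set $\varphi(a^i)=|\theta|_{(i)}$ if $S(a^i)\ge0$, and $\varphi(a^i)=-|\theta|_{(i)}$ otherwise. The remaining values go to the unused coordinates. Then $S(a)>S(a')$ implies $\varphi(a)>\varphi(a')$, and the sum in (9) is $\sum_{i\le2^\nu}|\theta|_{(i)}|S(a^i)|$. By Abel summation, it suffices to show for every $k\le d$ that
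$$
\sum_{i\le\min(k,2^\nu)}|S(a^i)|\ge\frac{\sqrt\nu}{18}\sum_{i\le k}\sqrt{1+\log(2d/i)}.\tag{10}
$$

Let $b\in\{1,\dots,\nu\}$ be least with $2^{\nu-b}\le k$. Then $2^{\nu-b}\ge k/4$. Choose $b$ disjoint groups of $g=\lfloor\nu/b\rfloor$ positions. Consider the points for which every group either has positive sum, or has zero sum and first entry $+1$. There are exactly $2^{\nu-b}$ such points.

A sum of $g$ independent uniform signs has mean absolute value at least $\sqrt{g/2}$ (Szarek, 1976). The mean of $S$ over these points is thus at least $b\sqrt{g/2}\ge\frac12\sqrt{\nu b}$. Hence the left side of (10) is at least $k\sqrt{\nu b}/8$.

By the Cauchy–Schwarz inequality, the sum on the right of (10) is at most $k\sqrt{2+\log(2d/k)}$. This is at most $k\sqrt{5b}$, because $2d/k\le2^{b+2}$. Since $8\sqrt5<18$, inequality (10) follows.

**Step 4 (proof of (iii)).** Put $g=\lfloor\log_4(d/2)\rfloor$. Index $2\cdot4^g$ of the coordinates by $(a,c)\in\{0,1\}^g\times\{1,\dots,2^{g+1}\}$. Draw $\xi_1,\dots,\xi_g$ independently and uniformly from $\{\frac12,\frac32,\dots,2^g-\frac12\}$, and set
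$$
\theta_{a,c}^*=c+\sum_{i=1}^g\xi_ia_i .
$$
Unused coordinates have weight zero. Rescaling into $\Delta^{d-1}$ changes no action.

For an index $i$ and an integer $1\le h<2^g$, match $(a+\mathbf e_i,c)$ with $(a,c+h)$ whenever $a_i=0$ and $c\le2^g$. These are $4^g/2$ disjoint pairs, all with weight difference $\xi_i-h\ne0$. The agent's action reveals only whether $\xi_i>h$.

Use these states to carry out a binary search on each $\xi_i$. This takes $g^2$ rounds, and each answer is a fair coin given the past. In every round, each pair therefore contributes $M_0$ to the expected $\ell_1$ error. The total is $M_0g^24^g/2\ge M_0dg^2/16$. ∎

*Proof of Proposition 6.2.* Let $p=2^{\nu-1}$, and let $h_1,\dots,h_p$ be the rows of a Hadamard matrix of order $p$. On the first $2p$ coordinates, round $t$ offers the two vectors $\frac12(\mathbf 1\pm(h_t,-h_t))$; all other coordinates are zero. These vectors describe complementary sets of size $p$. They are the two perfect matchings of a suitably labeled cycle with $2p$ edges, and hence the common bases of two partition matroids.

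Draw uniform signs $\xi_t$ and put $w=\sum_t\xi_th_t$. Let $\theta^*$ consist of the positive part of $w$, the negative part of $w$, and zeros. Then $\|\theta^*\|_2=p$ and $\|\theta^*\|_1\le p^{3/2}$.

The values of the two actions of round $t$ differ by $\langle w,h_t\rangle=p\xi_t$. Every learner therefore errs with probability $\frac12$ in each of the $p$ rounds. Its expected regret is $p^2/2$, and its expected total error is $p^2$. Normalizing $\theta^*$ in $\ell_1$ or $\ell_2$ and using $p>d/4$ gives the claims. ∎
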